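# Distributed Sequence-based Anytime Control: Exact Worst-Case Stability Limits and Last-Passage Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of coupled nonlinear subsystems, each controlled by its own randomly available processor, and ask how much availability is needed for stability bounds that do not depend on the network size. The plants are only known to satisfy local Lyapunov bounds, with closed-loop factor $\rho<1$ and open-loop factor $\alpha>1$. Algorithms access the model and the control laws by evaluating them, and communication is ideal. For graphs of subexponential growth and Markovian availability, we determine the best worst-case decay rate over all algorithms. It is approached by distributed algorithms with finite buffers, which under Lipschitz conditions also tolerate disturbances. We treat both the case where predictions take processor time and the case where only control law evaluations do. In the second case the rate is determined by the exponential moments of a last-passage time, and strings with independent Poisson availability of rate $\mu$ can be stabilized uniformly in their length if and only if $\mu>\frac{\alpha+\rho}{\alpha-\rho}\ln\alpha$. This is $1+\rho/\alpha$ times the threshold of any fixed string. Between the two thresholds, every algorithm amplifies errors exponentially along the string for some plants.

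## I. Introduction

Anytime controllers are designed for processors whose availability varies and is not known in advance. Early schemes adapt the complexity of the current control calculation [2], [3]. Quevedo and Gupta [1] instead use spare processor time to calculate future inputs along a predicted trajectory, and they give sufficient conditions for the stochastic stability of nonlinear plants. Their method has been extended to Markovian availability [4], event-triggered sensing [5], several control laws [6] and wireless links [7]. These works analyze particular algorithms for a single loop. Distributed systems are left as future work in [1].

Coupling creates a new obstacle. To calculate its tenth future input, a subsystem needs predictions from its neighbors, which in turn need predictions from theirs. A processor can therefore be available and still have nothing to work on. In a large network some processor is nearly always unavailable, and both the resulting delay and the resulting control error spread through the graph. The relevant requirement is thus stability with constants independent of the network size, as in the theory of string stability [8]–[10].

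In the present work we determine when this requirement can be met, in the worst case over the network version of the plant class of [1]. We consider two ways of accounting for processor time. In accounting C, as in [1], predictions are *charged*. In accounting F they are *free*, and only control law evaluations are charged. The results are as follows.

1. For Markovian availability and graphs of subexponential growth, the optimal decay rate in each accounting equals a number $\Theta$ defined by the processors, the graphs and the two Lyapunov factors (Theorem 3). Distributed algorithms with finite buffers approach it. No algorithm does better, even if it is centralized and knows the future availability.
2. In accounting C, without disturbances, a greedy algorithm with no tuning parameter and an unbounded buffer is worst-case optimal on every graph, along almost every availability realization.
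3. In accounting F, $\Theta$ is given by a last-passage problem. For strings with independent Poisson or Bernoulli availability, we obtain necessary and sufficient conditions in closed form (Theorem 4). They reveal a range of availability in which every string can be stabilized but string stability cannot be guaranteed.
4. In accounting C and with the weaker stability notion of [1], the critical Poisson rate for uniformly stabilizing all strings, whatever their Lyapunov factors, is two evaluations per sampling period (Theorem 5).

Several ingredients come from other fields. The rule by which our nodes wait for each other is a local synchronizer [11]. Its mean speed, including the logarithmic effect of the degree and the relation to growing interfaces, is studied in [12]–[14]. Our converse uses a chain of hidden keys, an idea familiar from oracle lower bounds [15], [16]. The upper tails of planar last-passage times are known [17], [18]. We derive the form we need from an identity of Rains [19], following its proof in [20]. The contribution here is to show that these processes determine stabilizability exactly, and to give algorithms that approach the limit.

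Section II formulates the problem and Section III presents the algorithms. Section IV analyzes them, and Section V shows that they cannot be improved. Explicit conditions are derived in Section VI and evaluated in Section VII. Section VIII concludes.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, $t^+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{1,t^+\}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $h(t-)$ is a left limit. The class $\mathscr K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. All maps are Borel measurable. The constant $C$ may change from line to line.

## II. Problem Formulation

A *network* is a finite directed graph with a processor at each node. The set $\mathcal N_i$ consists of node $i$ and its in-neighbors. The sampling period is one, and subsystem $i$ obeys

$$x_i(k+1)=f_i\big(x_{[i]}(k),u_i(k),w_i(k)\big),\qquad x_{[i]}=(x_j)_{j\in\mathcal N_i}.\tag{1}$$

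The initial state is deterministic. The disturbance $w$ is zero unless stated otherwise. We fix $0<\rho<1<\alpha$ and put $z=\rho/\alpha$.

**Assumption 1.** There are control laws $\kappa_i$, functions $V_i$ and $\varphi_1,\varphi_2\in\mathscr K_\infty$ such that $\varphi_1(|x_i|)\le V_i(x_i)\le\varphi_2(|x_i|)$ and, for all $\chi=(\chi_j)_{j\in\mathcal N_i}$,

$$V_i\big(f_i(\chi,\kappa_i(\chi),0)\big)\le\rho\max_{j\in\mathcal N_i}V_j(\chi_j),\qquad V_i\big(f_i(\chi,0,0)\big)\le\alpha\max_{j\in\mathcal N_i}V_j(\chi_j).\tag{2}$$

For one node, these are the Lyapunov bounds of [1]. A *plant* will mean a collection $(f_i,\kappa_i,V_i)$ satisfying Assumption 1. We abbreviate $V_i(k)=V_i(x_i(k))$ and $\bar V_0=\max_jV_j(0)$.

The processor of node $i$ can carry out one control calculation at each of its *ticks*. The ticks form a random, locally finite subset of $(0,\infty)\setminus\mathbb N$. For one node, the number of ticks in $(k,k+1)$ plays the role of $N(k)$ in [1].

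**Assumption 2.** Each network has a processor state $g(k)$ with values in a finite set. Given the processor history up to time $k$, the joint law of $g(k+1)$ and of all ticks in $(k,k+1)$, shifted by $-k$, depends only on $g(k)$.

Different processors may be arbitrarily correlated.

We study a family of networks, such as all finite strings or all finite planar grids. Let $\mathcal B_i(0)=\{i\}$ and $\mathcal B_i(r+1)=\bigcup_{j\in\mathcal N_i}\mathcal B_j(r)$. A supremum without a subscript is taken over the networks of the family, their nodes $i$ and the values of $g(0)$.

**Assumption 3.** The numbers $\beta(r)=\sup|\mathcal B_i(r)|$ are finite, and $\beta(r)^{1/r}\to1$.

An *algorithm* reads $x(k)$ at time $k$ and must fix $u(k)$ before time $k+1$. As in [1], the fixed computational delay is absorbed in the model. The algorithm knows the network, $\alpha$, $\rho$ and the $V_i$. It may be centralized and randomized, have unlimited memory, and know all ticks in advance. Apart from the measurements, it learns about $f_i$ and $\kappa_i$ only through evaluations, which are limited in one of two ways.

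- **Accounting C.** At a tick of node $i$, the algorithm may pick one argument $\chi$, obtain $\kappa_i(\chi)$, and obtain $f_i(\chi,u,0)$ for finitely many $u$. At simultaneous ticks, all arguments $\chi$ are picked first.
- **Accounting F.** In addition, it may evaluate any $f_j(\cdot,\cdot,0)$ at any time, finitely often in each sampling period.

These limits apply whatever values are returned. Accounting C corresponds to one pass through the while-loop of [1] per tick. Accounting F describes control laws, such as optimization-based ones, that are far more expensive than the model. In both, $\kappa_i$ can be evaluated only on processor $i$, and communication takes no time.

**Definition 1.** A rate $\theta>0$ is *achievable* if there are a constant $C$ and an algorithm for each network such that

$$\mathbf E\,V_i(k)\le C\theta^k\bar V_0\tag{3}$$

for all networks, plants, initial states, $g(0)$, $i$ and $k$. The family is *stabilizable* if some $\theta<1$ is achievable.

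## III. Distributed Calculation of Control Sequences

### A. Algorithm Descriptions

Time is divided into blocks $\{bT,\dots,(b+1)T-1\}$, $b\in\mathbb N_0$. Node $i$ keeps a pointer $n_i$ to the next time step for which it needs an input. It sends every predicted state $\hat x_i$ to its out-neighbors. Both algorithms use the following rule.

**Tick rule.** Suppose that at a tick of node $i$ the pointer $n_i$ lies in the block being planned, and that $\hat x_j(n_i)$ was available before the tick for every $j\in\mathcal N_i$. Then node $i$ calculates

$$\hat u_i(n_i)=\kappa_i\big(\hat x_{[i]}(n_i)\big),\qquad \hat x_i(n_i+1)=f_i\big(\hat x_{[i]}(n_i),\hat u_i(n_i),0\big),$$

stores the input and increments $n_i$. Otherwise the tick is not used.

The input applied at step $k$ is $\hat u_i(k)$ if this value has been calculated, and zero otherwise.

**Algorithm D$_1$ (accounting C).**

1. At time $bT$, set $\hat x_i(bT)=x_i(bT)$ and $n_i=bT$.
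2. During $(bT,(b+1)T)$, plan block $b$ with the tick rule.
3. If $\hat u_i(k)$ has not been calculated by time $k+1$, set $\hat x_i(k+1)=x_i(k+1)$ and $n_i=k+1$.

We allow $T=\infty$ in D$_1$.

**Algorithm D$_2$ (accounting F).** The inputs of block $0$ are zero.

1. At time $bT$, the inputs of block $b$ are already fixed. Starting from $x(bT)$, use $T$ rounds of local model evaluations to obtain $\hat x((b+1)T)$. Set $n_i=(b+1)T$.
2. During $(bT,(b+1)T)$, plan block $b+1$ with the tick rule.

Each node stores at most $2T$ inputs and communicates only with its neighbors. Apart from the choice of $T$, neither algorithm uses $\alpha$, $\rho$, $V_i$ or the law of the ticks.

### B. Basic Properties

The *free front* $h$ starts from $h_i(0)=0$ and changes only at ticks. At a tick $t$ of node $i$,

$$h_i(t)=1+\min_{j\in\mathcal N_i}h_j(t-).\tag{4}$$

The *pushed front* $H$ obeys the same rule and, in addition, $H_i(k)=\max\{H_i(k-),k\}$ for $k\in\mathbb N$.

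All these updates are monotone, so $h\le H$. They preserve the inequality $h_i\le1+\min_{j\in\mathcal N_i}h_j$, and likewise for $H$. Thus a tick raises a front by one if no in-neighbor is behind, and leaves it unchanged otherwise. This is exactly the tick rule. Relative to the start of the block being planned, the pointers of D$_1$ therefore equal $\min\{T,H_i\}$ and those of D$_2$ equal $\min\{T,h_i\}$, where the fronts are restarted at each time $bT$.

**Example 1.** Let $\mathcal N_1=\{1\}$ and $\mathcal N_2=\{1,2\}$. Suppose that node 1 has ticks at $0.2$ and $0.8$, and node 2 at $0.3$, $0.5$ and $0.7$. Then $h_2(1)=2$, because node 2 cannot use its third tick. If the second tick of node 1 is moved to $0.6$, then $h_2(1)=3$.

Let $s_i(k)=1$ if $H_i((k+1)-)\ge k+1$, and $s_i(k)=0$ otherwise. This indicates whether D$_1$ with $T=\infty$ calculates $u_i(k)$ in time. Define the *progress* in the two accountings by $G_i^{\rm C}(0)=0$ and

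$$G^{\rm C}_i(k+1)=s_i(k)+\min_{j\in\mathcal N_i}G^{\rm C}_j(k),\qquad G_i^{\rm F}(k)=\min\{k,h_i(k)\}.\tag{5}$$

We omit the labels C and F in statements that hold for both. Put

$$Z_i(k)=\alpha^kz^{G_i(k)}\in[\rho^k,\alpha^k],\qquad A(k)=\sup\mathbf E\,Z_i(k).$$

Without disturbances, all predictions are exact. Induction on $k$, using (2), then shows that D$_1$ with $T=\infty$ gives

$$V_i(k)\le Z^{\rm C}_i(k)\,\bar V_0.\tag{6}$$

**Lemma 1.** Under Assumptions 2 and 3, the limit $\Theta=\lim_kA(k)^{1/k}\in[\rho,\alpha]$ exists in each accounting, and

$$A(k)\ge\Theta^k/\beta(k),\qquad k\in\mathbb N.\tag{7}$$

*Proof.* Fix $k$, and let primes denote quantities restarted at time $k$. We first show that

$$G_i(k+l)\ge G_i'(l)+m,\qquad m=\min_{j\in\mathcal B_i(l)}G_j(k).\tag{8}$$

In accounting C, the bound $H_j(k)\ge k$ and monotonicity give $H_j(k+t)\ge k+H'_j(t)$. Hence $s_j(k+n)\ge s'_j(n)$ for all $n$, and (8) follows from (5).

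In accounting F, we claim that if $h'_j(t)\ge n$ and $h(k)\ge m$ on $\mathcal B_j(n)$, then $h_j(k+t)\ge m+n$. This is clear for $n=0$. For $n\ge1$, consider the tick at which $h'_j$ reached $n$. Just before it, $h'\ge n-1$ on $\mathcal N_j$. By induction $h\ge m+n-1$ there, and (4) proves the claim. Taking $j=i$, $t=l$ and $n=G'_i(l)\le l$ gives (8), because $m+n\le k+l$.

By (8), $Z_i(k+l)\le Z_i'(l)\sum_{j\in\mathcal B_i(l)}Z_j(k)$. Conditioning on the history up to time $k$ yields $A(k+l)\le\beta(l)A(l)A(k)$. Therefore

$$\limsup_kA(k)^{1/k}\le\big(\beta(l)A(l)\big)^{1/l}$$

for every $l$. Since $\beta(l)^{1/l}\to1$, both assertions follow. ∎

We write $\Theta_{\rm C}$ and $\Theta_{\rm F}$ for the two limits.

## IV. Stability with Algorithms D$_1$ and D$_2$

The next assumption is needed only for disturbances. The case $\nu=2$ covers quadratic Lyapunov functions.

**Assumption 4.** There are $L,\nu\ge1$ such that every $V_i^{1/\nu}$ is $L$-Lipschitz and

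$$|f_i(\chi,u,w)-f_i(\chi',u,0)|\le L\Big(\max_j|\chi_j-\chi_j'|+|w|\Big).$$

The disturbances are independent of the processors, and $\bar w=\sup_{i,k}\mathbf E|w_i(k)|^\nu<\infty$.

**Theorem 1.** Suppose that Assumptions 1–3 hold. Use D$_1$ in accounting C and D$_2$ in accounting F, and let $\theta>\Theta$. Then (3) holds for every sufficiently large finite $T$.

If also $\theta<1$ and Assumption 4 holds, then for every sufficiently large finite $T$,

$$\mathbf E\,V_i(k)\le C\theta^k\bar V_0+C\bar w.\tag{9}$$

Here $C$ depends only on the family and on $\alpha,\rho,\theta,T,L,\nu$.

*Proof.* Put $U_i(k)=V_i(k)^{1/\nu}$. Let $r_i(k)=\rho$ if a calculated input is applied at node $i$ and step $k$, and let $r_i(k)=\alpha$ otherwise. In the first case set $e_i(k)=\max_{j\in\mathcal N_i}|x_j(k)-\hat x_j(k)|$, and in the second set $e_i(k)=0$. By (2) and Assumption 4,

$$U_i(k+1)\le r_i(k)^{1/\nu}\max_{j\in\mathcal N_i}U_j(k)+2L^2e_i(k)+L^2|w_i(k)|.\tag{10}$$

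Without disturbances, (10) holds with $\nu=1$ and without its last two terms, by Assumption 1 alone.

Each prediction is obtained from measurements by at most $2T$ nominal steps, and these steps use the inputs that are actually applied. Hence $e_i(k)$ is at most $C$ times the largest $|w_j(t)|$ with $j\in\mathcal B_i(2T)$ and $k-2T\le t\le k$. Iterating (10) over one block and raising to the power $\nu$ gives

$$V_i((b+1)T)\le2^{\nu-1}Y_{i,b}\sum_{j\in\mathcal B_i(T)}V_j(bT)+W_{i,b}.\tag{11}$$

Here $W_{i,b}$ depends only on the disturbances, and $\mathbf EW_{i,b}\le C\bar w$. The factor $Y_{i,b}$ is the maximum of $\prod_{t=0}^{T-1}r_{i_t}(bT+t)$ over all paths with $i_{T-1}=i$ and $i_{t-1}\in\mathcal N_{i_t}$.

With D$_1$, the factor $Y_{i,b}$ equals $Z_i^{\rm C}(T)$, formed from the ticks of block $b$.

With D$_2$, we have $Y_{i,0}=\alpha^T$. For $b\ge1$, node $j$ has calculated the first $G_j^{\rm F}(T)$ inputs of block $b$, where $G^{\rm F}$ is formed from the ticks of block $b-1$. Every path therefore begins with at least $\min_{j\in\mathcal B_i(T)}G_j^{\rm F}(T)$ calculated inputs. It follows that $Y_{i,b}\le\sum_{j\in\mathcal B_i(T)}Z^{\rm F}_j(T)$.

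In both cases, successive conditioning shows that a product of $m$ such factors from consecutive blocks has mean at most $C(\beta(T)A(T))^m$, with $C$ independent of $m$. Such a product is independent of the disturbances. When (11) is unrolled, at most $\beta(T)^m$ node sequences occur at depth $m$. Hence

$$\mathbf E\,V_i(bT)\le C\gamma^b\bar V_0+C\bar w\sum_{m<b}\gamma^m,\qquad\gamma=2^{\nu-1}\beta(T)^2A(T).$$

By Lemma 1 and Assumption 3, $\gamma^{1/T}\to\Theta$. Thus $\gamma\le\theta^T$ for large $T$, which proves the bounds at the times $bT$. At intermediate times, (11) holds with $\alpha^T$ in place of $Y_{i,b}$. This changes only the constant. ∎

## V. Limits for Arbitrary Algorithms

### A. A Worst-Case Plant

An algorithm could try to avoid waiting. It might guess a neighbor's state, reuse old inputs, search for inputs with the model, or learn from the measurements. The next result shows that none of this helps in the worst case.

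**Theorem 2.** Fix a network, an accounting and an algorithm. The ticks may have any law, indexed by finitely many initial states $g(0)$.

(a) There is a plant with $x_i\in\mathbb R^3$, $u_i\in\mathbb R^2$ and $V_i=|\cdot|_\infty$ such that, starting from $x_j(0)=(1,0,0)$ for all $j$ and from any $g(0)$, almost surely

$$V_i(k)\ge Z_i(k)\quad\text{for all }i\text{ and }k.\tag{12}$$

(b) Let $K\in\mathbb N$ and $\varepsilon>0$. Suppose that the number of evaluations up to time $K$ is bounded by a function of the ticks alone. Then there is a plant of the same form, with globally Lipschitz $f_i$ and $\kappa_i$, for which (12) holds for $k\le K$ with probability at least $1-\varepsilon$.

*Proof.* We treat both parts together. In (b), let $\delta>0$ be small. In (a), take $\delta=0$ and $K=\infty$, with $\rho^\infty=0$ and $\alpha^\infty=\infty$.

*Step 1: keys and levels.* Draw independent *keys* $a_{i,n}$, $1\le n\le K$, uniformly from $(0,1)$, and put $a_{i,0}=a_{i,-1}=0$. Define a curve $c_i$ in $[0,1]^2$ by

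$$c_i(n)=\begin{cases}(a_{i,n},a_{i,n-1}),&n\text{ even},\\(a_{i,n-1},a_{i,n}),&n\text{ odd},\end{cases}$$

with linear interpolation between the integers $0\le n\le K$. One coordinate of $c_i(\sigma)$ equals $a_{i,\lfloor\sigma\rfloor}$, and $c_i(\sigma)$ depends only on the keys with $n\le\lceil\sigma\rceil$.

For $p=1,2,3$, let $\psi_p(t)=\operatorname{clip}(p-t/\delta)$. If $\delta=0$, let $\psi_p$ be the indicator of $\{0\}$. The *levels* of a point $\eta\in\mathbb R^2$ are

$$\ell_i^p(\eta)=\max_{0\le n\le K}n\,\psi_p\big(\min\{|\eta_1-a_{i,n}|,|\eta_2-a_{i,n}|\}\big).$$

They are finite also when $K=\infty$, since the keys are almost surely distinct. As $\psi_p>0$ implies $\psi_{p+1}=1$, we have

$$\ell_i^{p+1}(\eta)\ge\lceil\ell_i^p(\eta)\rceil,\qquad\ell_i^p(c_i(\sigma))\ge\lfloor\sigma\rfloor.\tag{13}$$

*Step 2: the plant.* The *label* of $\xi\in\mathbb R^3$ is $\eta(\xi)=(\xi_2,\xi_3)/\max\{|\xi|_\infty,\rho^K\}$, with $\eta(0)=0$. Define

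$$m_i^p(\chi)=\min\Big\{K-1,\ \min_{j\in\mathcal N_i}\ell_j^p(\eta(\chi_j))\Big\},\qquad\kappa_i(\chi)=c_i\big(1+m_i^3(\chi)\big),$$

$$f_i(\chi,u,w)=r\cdot\min\Big\{\alpha^K,\max_j|\chi_j|_\infty\Big\}\cdot\big(1,c_i(\sigma)\big),$$

where

$$r=\rho+(\alpha-\rho)\operatorname{clip}\big(1+m_i^2(\chi)-\ell_i^1(u)\big),$$

$$\sigma=\begin{cases}1+m_i^3(\chi)&\text{in accounting C},\\ \max\{\ell_i^2(\eta(\chi_i)),\ell_i^2(u)\}&\text{in accounting F}.\end{cases}$$

We always have $\rho\le r\le\alpha$. By (13), $\ell_i^1(\kappa_i(\chi))\ge1+\lceil m_i^2(\chi)\rceil$, so $r=\rho$ when $u=\kappa_i(\chi)$. Thus Assumption 1 holds. In (b), $f_i$ and $\kappa_i$ are built from bounded Lipschitz functions and are globally Lipschitz.

For $k\le K$, every trajectory from the stated initial condition satisfies $\rho^k\le V_i(k)\le\alpha^k$. The truncations at $\rho^K$ and $\alpha^K$ are therefore inactive. The label of $x_i(k)$ is $c_i(\sigma_i(k))$, where $\sigma_i(0)=0$ and $\sigma_i(k)$ is the value of $\sigma$ in the preceding step. Moreover, for $k<K$,

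$$V_i(k+1)=r\max_{j\in\mathcal N_i}V_j(k),\qquad r<\alpha\iff\ell_i^1(u_i(k))>m_i^2(x_{[i]}(k)).\tag{14}$$

*Step 3: keys cannot be found ahead of the front.* Let $F=H$ in accounting C and $F=h$ in accounting F. Call $a_{i,n}$ *released* once $F_i\ge n$. Condition on the ticks and on the algorithm's random seed, so that the release times are deterministic.

A *probe* is a point whose level is needed during the run up to time $K$. There are three kinds:

- the labels of an argument $\chi$, probed when it is picked (at $t-$ for the argument of a tick $t$);
- an input, probed when it is submitted for evaluation or fixed for application;
- the labels of $x(k)$, probed at time $k$.

A *hit* occurs if a coordinate of a probe of $\ell_i^p$ lies within $3\delta$ of an unreleased key of node $i$. We also count it as a hit if two of the numbers $a_{i,n}$, $0\le n\le K$, of one node lie within $3\delta$ of each other.

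Consider a simulated run in which the level of each probe is calculated from the keys released at the time of the probe only. In accounting C, the simulation also sets $\sigma_i(k)=k$. Every simulated level of node $j$ is at most $F_j$ at the time of the probe. For the argument picked at a tick $t$ of node $i$, this gives

$$1+m_i^3(\chi)\le1+\min_{j\in\mathcal N_i}F_j(t-)=F_i(t).$$

Hence $\kappa_i(\chi)$, and in accounting C also $f_i(\chi,u,0)$, involve only released keys. In accounting F, every model evaluation and every plant step has $\sigma\le F_i$. In accounting C, the measured states have $\sigma_i(k)=k\le H_i(k)$.

By induction, everything that the algorithm sees in the simulation, and every probe, is a function of the keys released so far. Each probe is therefore independent of the unreleased keys. It comes within $3\delta$ of a given one with probability at most $12\delta$.

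In (a) there are countably many probes and keys, so a hit has probability zero. In (b), the conditional probability of a hit is at most $\delta$ times a finite function of the ticks. By bounded convergence, the unconditional probability tends to zero as $\delta\to0$.

If the simulation has no hit, it coincides with the real run, by induction over the successive probes. Indeed, the omitted keys contribute nothing to any level. In accounting C, the separation of the keys also gives $\ell_j^p(c_j(k))=k$, so the real run has $\sigma_i(k)=k$ too.

*Step 4: the state bound.* Suppose that there is no hit, and let $k<K$.

In accounting C, $m_i^2(x_{[i]}(k))=k$ and $\ell_i^1(u_i(k))\le H_i((k+1)-)$. By (14), $r<\alpha$ requires $s_i(k)=1$. Thus $r\ge\alpha z^{s_i(k)}$, and (12) follows from (5).

In accounting F, put $d_i(k)=\min\{k,\lfloor\sigma_i(k)\rfloor\}$. Step 3 gives $d_i(k)\le G_i^{\rm F}(k)$, so it suffices to prove $V_i(k)\ge\alpha^kz^{d_i(k)}$ by induction. Let $m=\min_{j\in\mathcal N_i}d_j(k)$. The induction hypothesis and (14) give $V_i(k+1)\ge r\alpha^kz^m$. By (13), $m_i^2(x_{[i]}(k))\ge m$ and $d_i(k+1)\ge m$. This settles the case $r=\alpha$. If $r<\alpha$, then $\ell_i^1(u_i(k))>m$, and hence $\ell_i^2(u_i(k))\ge m+1$. Then $d_i(k+1)\ge m+1$, and $r\ge\alpha z$ completes the induction.

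Finally, sum the hit probabilities over the finitely many values of $g(0)$. Fubini's theorem gives a fixed choice of keys with the required property. ∎

### B. Main Result

**Theorem 3.** Suppose that Assumptions 2 and 3 hold, and consider the plants of Assumption 1. In each accounting, the infimum of the achievable rates is $\Theta$. In particular,

$$\text{the family is stabilizable}\iff\Theta<1.$$

In that case D$_1$ (accounting C) or D$_2$ (accounting F) stabilizes it with a finite $T$ that does not depend on the network.

*Proof.* By Theorem 1, every $\theta>\Theta$ is achievable. Conversely, suppose that (3) holds. Applying Theorem 2(a) to each network gives $A(k)\le C\theta^k$ for all $k$. Hence $\theta\ge\Theta$. ∎

Every algorithm allowed in accounting C is allowed in accounting F. It follows that $\Theta_{\rm F}\le\Theta_{\rm C}$.

**Remark 1.** In accounting C, the bounds (6) and (12) coincide. Thus, without disturbances, D$_1$ with $T=\infty$ is worst-case optimal at every node and time, along almost every realization of the ticks. This holds on any graph and for any law of the ticks.

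**Remark 2.** Take $\varepsilon=z^K/2$ in Theorem 2(b). Then $\mathbf EV_i(K)\ge\frac12\mathbf EZ_i(K)$. For algorithms with evaluation budgets as in (b), Theorem 3 therefore remains true when Definition 1 is restricted to globally Lipschitz plants. The Lipschitz constants of these plants are not uniformly bounded. We do not claim that $\Theta<1$ is necessary when $L$ is prescribed.

## VI. Explicit Stability Conditions

### A. Reduction to Last-Passage Times

Let $\tau_i(n)$ be the time at which $h_i$ reaches $n$. For $y\ge1$, define

$$M(y)=\limsup_{n\to\infty}\Big(\sup\mathbf E\,y^{\tau_i(n)}\Big)^{1/n},\qquad y^\star=\sup\{y\ge1:zM(y)<1\}.$$

**Lemma 2.** Under Assumptions 2 and 3,

$$\Theta_{\rm F}=\max\{\rho,\alpha/y^\star\},\qquad\Theta_{\rm C}\le\max\{\rho,\alpha M(y)/y\}\quad\text{for all }y\ge1.\tag{15}$$

*Proof.* If $zM(y)<1$, Markov's inequality gives

$$\mathbf E\,z^{h_i(k)}\le\sum_{n\ge0}z^n\Pr\{\tau_i(n+1)>k\}\le Cy^{-k}.$$

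Hence $A^{\rm F}(k)\le\rho^k+C(\alpha/y)^k$, and $\Theta_{\rm F}\le\max\{\rho,\alpha/y^\star\}$.

Conversely, let $1<y<y_1<\alpha/\Theta_{\rm F}$. Then $\mathbf Ez^{h_i(k)}\le\alpha^{-k}A^{\rm F}(k)\le Cy_1^{-k}$. Choose $s\in(0,1)$ with $y_1^s>y$. Since probabilities are at most one,

$$\Pr\{\tau_i(n)>k\}=\Pr\{h_i(k)<n\}\le\big(Cz^{-n}y_1^{-k}\big)^s.$$

Multiplying by $y^{k+1}$ and summing over $k$ gives $\mathbf Ey^{\tau_i(n)}\le Cz^{-ns}$. Thus $zM(y)\le z^{1-s}<1$, and $y^\star\ge\alpha/\Theta_{\rm F}$. Together with $\Theta_{\rm F}\ge\rho$, this proves the equality.

For the inequality, note that $h\le H$, so $s_j(n-1)=0$ implies $\tau_j(n)>n$. Considering the last step at which a node of $\mathcal B_i(k)$ misses an input, we obtain

$$Z_i^{\rm C}(k)\le\rho^k+\sum_{n=1}^k\sum_{j\in\mathcal B_i(k)}\alpha^n\rho^{k-n}\,\mathbf 1\{\tau_j(n)>n\}.$$

Now use $\Pr\{\tau_j(n)>n\}\le y^{-n}\mathbf Ey^{\tau_j(n)}$ and Assumption 3. ∎

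From now on the processors are independent, and they follow one of two models.

- *Poisson model.* The ticks of each node form a Poisson process of rate $\mu$.
- *Bernoulli model.* Each instant $(l-\frac12)/\Lambda$, $l\in\mathbb N$, is independently a tick with probability $1-q$, where $\Lambda\in\mathbb N$ and $0<q<1$. For $\Lambda=1$, $q$ is the probability $p_0$ of [1].

By (4), $\tau_i(n)$ is the first tick of node $i$ after $\max_{j\in\mathcal N_i}\tau_j(n-1)$. Let $\omega_i(n)$ be the waiting time for this tick. Then

$$\tau_i(n)=\max\Big\{\sum_{l=1}^n\omega_{i_l}(l):\ i_n=i,\ i_{l-1}\in\mathcal N_{i_l}\Big\}.\tag{16}$$

The times $\tau_j(l)$, $l<n$, reveal the ticks of node $i$ only up to $\tau_i(n-1)$. By independence and lack of memory, the $\omega_i(n)$ are therefore i.i.d. They are exponential with rate $\mu$ in the Poisson model. In the Bernoulli model the same argument applies with time counted by the slot index, and the waiting times are geometric on $\mathbb N$. Thus (16) is a last-passage time.

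### B. Strings

A string has nodes $1,\dots,n$, with $\mathcal N_1=\{1\}$ and $\mathcal N_i=\{i-1,i\}$ for $i>1$. For the family of all strings, $\beta(r)=r+1$.

Say that a random variable has *parameter* $q\in(0,1)$ if it has density $q^t/\zeta(q)$. The reference measure is either counting measure on $\mathbb N_0$, with $\zeta(q)=1/(1-q)$, or Lebesgue measure on $[0,\infty)$, with $\zeta(q)=1/\ln(1/q)$.

Place independent weights of parameter $q$ on $\mathbb N^2$. Let $P(m,n)$ be the largest weight of an up-right path from $(1,1)$ to $(m,n)$, and put $P_l=\max_{m+n=l+1}P(m,n)$. The next lemma is a form of the known upper-tail results [17], [18]. Identity (17) and its proof are those of [19], [20].

**Lemma 3.** For $1\le y<1/q$,

$$\limsup_{l\to\infty}\big(\mathbf E\,y^{P_l}\big)^{1/l}=R,\qquad R=\frac{\zeta(\sqrt{qy})}{\zeta(\sqrt{q/y})}.$$

*Proof.* Put $q_+=\sqrt{qy}$ and $q_-=\sqrt{q/y}$. Add independent weights on the two positive axes and weight zero at the origin. Let $\bar P(m,n)$ be the last-passage time from the origin.

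First give the horizontal axis parameter $q_+$ and the vertical axis parameter $q_-$. Consider a unit square with weight $\omega$ at its upper right corner. If $I$ and $J$ are the increments of $\bar P$ along its lower and left sides, then the increments along its upper and right sides are the first two components of

$$(I,J,\omega)\mapsto\big(\omega+(I-J)^+,\ \omega+(J-I)^+,\ \min\{I,J\}\big).$$

This map is an involution that preserves the reference measure, $I+\omega$ and $J+\omega$. Since $q_+q_-=q$, it preserves the density $q_+^Iq_-^Jq^\omega$. Adding squares one at a time, we find that the increments along every down-right path are independent, with parameter $q_+$ horizontally and $q_-$ vertically. In particular, $\bar P(m,n)-\bar P(m,0)$ is a sum of $n$ independent variables of parameter $q_-$.

Now give both axes parameter $q_-$. Multiplying the density of parameter $q_-$ by $y^t$ gives $R$ times the density of parameter $q_+$. Hence the factor $y^{\bar P(m,0)}$ changes the law of the first $m$ horizontal weights to that of the previous paragraph and contributes $R^m$. The $n$ vertical increments then contribute $R^n$. Therefore

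$$\mathbf E\,y^{\bar P(m,n)}=R^{m+n}.\tag{17}$$

Since $P\le\bar P$, we obtain $\mathbf Ey^{P_l}\le lR^{l+1}$.

For the lower bound, note that a path to $(m,m)$ leaves the axes after $e\in\{1,\dots,m\}$ steps and then visits $2m-e$ sites of $\mathbb N^2$. Thus (17) gives

$$R^{2m}\le2\sum_{e=1}^mR^e\,\mathbf E\,y^{P_{2m-e}}.$$

For each $m$ there is therefore an $l\in[m,2m)$ with $\mathbf Ey^{P_l}\ge R^l/(2l)$. ∎

**Theorem 4.** Consider the plants of Assumption 1 in accounting F.

(a) In the Poisson model, the family of all strings has

$$\Theta_{\rm F}=\max\Big\{\rho,\ \alpha\exp\Big(-\mu\,\frac{\alpha-\rho}{\alpha+\rho}\Big)\Big\}.$$

It is stabilizable if and only if

$$\mu>\frac{\alpha+\rho}{\alpha-\rho}\,\ln\alpha.\tag{18}$$

A string of any fixed length is stabilizable if and only if $\mu>\frac{\alpha}{\alpha-\rho}\ln\alpha$.

(b) In the Bernoulli model, put $\bar\alpha=\alpha^{1/\Lambda}$ and $Q=(\alpha-\rho\bar\alpha)/(\alpha-\rho)\in(0,1)$. The family of all strings is stabilizable if and only if $q\bar\alpha<Q^2$. A string of any fixed length is stabilizable if and only if $q\bar\alpha<Q$.

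(c) In either model, let $\Theta_{\rm F}$ be the rate of the family of all strings. For every algorithm on the string with $n$ nodes, there are a plant and an initial state with $\bar V_0=1$ such that

$$\mathbf E\,V_n(n)\ge\Theta_{\rm F}^n/(n+1).$$

*Proof.* Read backwards, a path in (16) either stays at its node or moves to the predecessor. For $i\ge n$, these paths correspond to all up-right paths with $n$ sites that start at $(1,1)$. For $i<n$ they form a subset. Lemma 3 therefore determines $M$.

In the Poisson model the weights have parameter $e^{-\mu}$. In the Bernoulli model, a waiting time in slots is one plus a variable of parameter $q$. Writing $\bar y=y^{1/\Lambda}$, we obtain, respectively,

$$M(y)=\frac{\mu+\ln y}{\mu-\ln y},\qquad M(y)=\frac{\bar y-\sqrt{q\bar y}}{1-\sqrt{q\bar y}}.\tag{19}$$

If the denominator is not positive, then $M(y)=\infty$, because a single weight already has an infinite moment.

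For a string of fixed length, the number of paths in (16) is polynomial in $n$. Hence $M(y)$ is the exponential moment of one waiting time. This equals $\mu/(\mu-\ln y)$ in the Poisson model and $(1-q)\bar y/(1-q\bar y)$ in the Bernoulli model.

In all four cases, $M$ increases continuously to infinity. By Lemma 2 and Theorem 3, stabilizability is thus equivalent to $zM(\alpha)<1$. Rearranging gives the conditions in (a) and (b). In the Poisson case, (19) also gives $\ln y^\star=\mu(1-z)/(1+z)$, which yields the stated rate.

For (c), the comparison of paths above shows that the supremum defining $A^{\rm F}(n)$ is attained at node $n$. Now apply Theorem 2(a) and (7). ∎

For $\Lambda=1$, the condition for a fixed string is $p_0\alpha+(1-p_0)\rho<1$. This is the baseline condition of [1, Theorem 1]. The condition for all strings is the same inequality with $p_0$ replaced by $\sqrt{p_0/\alpha}$.

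**Remark 3.** The two accountings can have very different limits. For $\Lambda=1$, we have $H_i(k)=k$, and the $s_i(k)$ are i.i.d. Suppose that $p_0$ exceeds the critical probability of oriented site percolation in the plane, which is less than one [21]. Then $\Pr\{G_k^{\rm C}(k)=0\}$ is bounded away from zero, so $\Theta_{\rm C}=\alpha$. No algorithm improves on the open-loop rate. In contrast, Theorem 4(b) gives $\Theta_{\rm F}<1$ for the same $p_0$ and $\rho$ when $\alpha$ is close to one. The buffer of D$_2$ aligns inputs that neighbors have calculated at different times.

The stability notion of [1] is weaker than (3), because it allows an arbitrary function of the state. Choose one plant and one algorithm for each string, with common $\varphi_1,\varphi_2$. We call the closed loops *uniformly stochastically stable* if, for some $\varphi\in\mathscr K_\infty$, the sums $\sum_k\mathbf E\varphi(|x_i(k)|)$ are bounded over all strings, nodes and initial states with $\bar V_0\le1$.

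**Theorem 5.** Consider all strings in the Poisson model, with the plants of Assumption 1. Put $\mu_{\rm s}=2\ln\alpha/\ln(\alpha/\rho)$.

(a) If $\mu>\mu_{\rm s}$, then D$_2$ with large $T$ gives uniform stochastic stability.

(b) If $\mu>2$, then for any $\alpha$ and $\rho$ so does D$_1$ with large $T$.

(c) If $\mu<\mu_{\rm s}$, then for any algorithms, in either accounting, there are plants for which uniform stochastic stability fails.

Since $\mu_{\rm s}\to2$ as $\rho\to1$, the constant 2 in (b) cannot be lowered.

*Proof.* The algorithms do not use $V_i$, and $V_i^\epsilon$ satisfies Assumption 1 with factors $\alpha^\epsilon$ and $\rho^\epsilon$. For (a) and (b), it thus suffices to obtain $\Theta<1$ with these factors for some $\epsilon>0$. We then apply Theorem 1 and take $\varphi=\varphi_1^\epsilon$.

As $\epsilon\to0$, the right-hand side of (18) tends to $\mu_{\rm s}$. This proves (a).

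By (19), the derivative of $\ln(M(y)/y)$ with respect to $\ln y$ at $y=1$ is $2/\mu-1$. If $\mu>2$, there is therefore a $y$ with $M(y)/y<1$. For small $\epsilon$ we have $\alpha^\epsilon M(y)/y<1$, and (15) proves (b).

For (c), choose $v\in(\mu/2,\mu_{\rm s}/2)$, so that $v<1$ and $\alpha z^v>1$. Rost's theorem [22] states that $P(m,m)/m\to4/\mu$ almost surely for exponential weights of rate $\mu$. Since $2v/\mu>1$, it follows that $\Pr\{\tau_k(\lceil vk\rceil)>k\}\to1$. On this event, $h_k(k)<vk$. Theorem 2(a) for accounting F now gives plants with $V_k(k)\ge(\alpha z^v)^k$ with probability tending to one. Hence $\mathbf E\varphi(|x_k(k)|)\to\infty$ for every $\varphi\in\mathscr K_\infty$. ∎

### C. Other Graphs

For regular graphs, the degree determines the threshold in accounting F up to a factor of three.

**Theorem 6.** Consider the Poisson model on a family that satisfies Assumption 3 and has $|\mathcal N_i|=D$ at every node. Put

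$$\mu_0=\ln\alpha\cdot\max\Big\{1,\frac{\ln(D+1)}{\ln(\alpha/\rho)}\Big\}.$$

In accounting F, the family is stabilizable if $\mu>3\mu_0$ and is not stabilizable if $\mu\le\mu_0$. In accounting C, it is stabilizable if $\mu>2\ln(2D\alpha)$.

*Proof.* Bounding the maximum over paths by a sum gives $\mathbf Ee^{\mu\tau_i(n)/2}\le(2D)^n$. By Jensen's inequality, $M(e^{s\mu/2})\le(2D)^s$ for $0\le s\le1$. Taking $s=1$ in (15) proves the statement for accounting C.

Suppose that $\mu>3\mu_0$. Since $(2D)^2\le(D+1)^3$, the number $s=2\ln\alpha/\mu$ satisfies $s<1$ and $z(2D)^s<1$. The same holds for a slightly larger $s$, so $y^\star>\alpha$.

Conversely, stabilizability in accounting F implies $zM(\alpha)<1$. In particular $M(\alpha)$ is finite, which requires $\mu>\ln\alpha$. Build a path in (16) backwards by always choosing the largest of the $D$ available weights. Each chosen weight has mean $\mu^{-1}\sum_{d=1}^D1/d\ge\mu^{-1}\ln(D+1)$. Jensen's inequality gives $M(\alpha)\ge\alpha^{\ln(D+1)/\mu}$. Hence $\mu>\mu_0$. ∎

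## VII. Numerical Example

We evaluate Theorem 4 for $\alpha=1.618$ and $\rho=0.5$, the constants of [1, Example 2]. The thresholds in accounting F are, to three decimals:

| | One loop, or any fixed string | All strings, uniformly |
|---|---|---|
| Poisson model | $\mu>0.696$ | $\mu>0.912$ |
| Bernoulli model, $\Lambda=1$ | $p_0<0.447$ | $p_0<0.324$ |

At $\mu=0.8$, each string can be stabilized, but the family has $\Theta_{\rm F}>1.06$. Whatever the algorithm, the mean Lyapunov value at node $n$ reaches $1.06^n/(n+1)$ times the largest initial value for some plant. A processor sized by a single-loop analysis can therefore be inadequate for a long string.

In accounting C, the rate $\mu=3.2$ is sufficient for all strings. Indeed, (15) and (19) with $y=e^2$ give $\Theta_{\rm C}<0.95$.

## VIII. Conclusions

We have determined the best worst-case, size-independent decay rate of distributed anytime control, for Markovian processors and graphs of subexponential growth. Sequence-based algorithms with finite buffers and communication between neighbors approach this rate. When predictions are free, it is governed by last-passage percolation, and it is explicit for strings with Poisson or Bernoulli availability.

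When predictions are charged, the characterization by $\Theta_{\rm C}$ is exact, but we have no closed form for it on strings. Other open problems are accounting F on graphs of exponential growth, the limit for a prescribed Lipschitz constant, and the effect of communication delays.
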